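\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\AJ}{A_{\mathcal{J}}}

\begin{document}

\title{A short proof of Saumard's concentration inequality for least-squares regression with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Saumard's concentration inequality for the error of least squares on a bounded convex model, with random design and heteroscedastic noise. The error is read off a single difference of two maxima, which concentrates by an elementary martingale argument. No peeling and no Talagrand-type inequality are invoked. We obtain the announced deviation bound in full, which the original argument does not reach. The centre of concentration has to be corrected, since we show that the statement is false with the printed one. The two centres coincide for models symmetric about the projection of the regression function, as in the original application.

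\textit{keywords}: regression, least-squares, excess risk, concentration inequality, martingale, strong concavity.

\textit{AMS2000}: 62G08, 62J02, 60E15.
\end{abstract}

\section{Introduction}

An upper bound on the excess risk gives its order of magnitude. Questions such as the calibration of penalties in model selection \cite{AM09,Sau12} call for more: one needs to know that the excess risk stays close to a deterministic value.

Chatterjee \cite{Cha14} proved this for least squares under a convex constraint in the Gaussian sequence model. He observed that the error maximizes a strongly concave random function of the radius, and he compared this function with its mean. Van de Geer and Wainwright \cite{vdGW17} carried the method over to empirical processes, and Bellec \cite{Bel17} developed its deterministic part for convex penalties. Around a centre $s_0$, the comparison gives deviations of order $\sqrt{s_0}\,(t/n)^{1/4}$ at level $e^{-t}$. For Gaussian noise and fixed design, the better order $\sqrt{t/n}$ holds around the mean, because the error is a Lipschitz function of the noise \cite[Theorem 2.1]{vdGW17}. Related stability results in random design are in \cite{KPR23}.

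Saumard \cite[Theorem 7]{Sau17} stated a bound for random design and bounded heteroscedastic noise in which the term $\sqrt{s_0}\,(t/n)^{1/4}$ is absent. His argument, the only one we know of, cuts the range of radii into about $\sqrt n$ slices. It relies on the versions of Talagrand's inequality due to Bousquet \cite{Bou02} and Klein and Rio \cite{KR05}, together with a margin relation and a convex conjugate to control their variance terms. That argument does produce the extra term, which is omitted in its last step (see Section \ref{sec:main}).

We prove the announced bound by a more direct route. Consider the maximum of the linearized criterion, with and without the penalty $2\tau\|g-g^0\|$, where $g^0$ is the projection of the regression function. The difference of the two maxima determines the linearized error up to $\tau$. The two maximizers are within $\tau$ of each other, so the difference fluctuates much less than either maximum. One martingale lemma, proved here in full, expresses this and also controls the quadratic part of the criterion. Both tails are obtained at once. From empirical process theory we use only symmetrization and contraction.

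The concavity in the radius comes from \cite{Cha14}, and the splitting into a linear and a quadratic process from \cite{Sau17}. Localization along a segment is a standard device. Martingale decompositions of suprema go back to Yurinskii \cite{Yur74}, and leave-one-out maximizers are used in \cite{KR05,Mar21}. In our lemma the observations not yet revealed are rescaled by $1\pm p$. This recalls the random playouts of \cite{RSS12}, but we have not seen it used for the present purpose.

Section \ref{sec:frame} sets up the problem and defines the centre. Section \ref{sec:main} states the theorem and lists the amendments that the printed statement requires. Section \ref{sec:proofs} contains the proofs.

\section{Least-squares regression on a convex model}\label{sec:frame}

\subsection{Setting}

We observe independent pairs $(X_i,Y_i)_{1\le i\le n}$ with law $P$ on $\mathcal X\times\mathbb R$, and we write $P_n$ for their empirical measure. The regression function is $g_*(x)=\E[Y\mid X=x]$, and the law of the noise $Y-g_*(X)$ may depend on $X$. The norm of $L_2(P^X)$ is denoted by $\|\cdot\|$. The model $\cG$ is a convex class of functions, closed in $L_2(P^X)$. Let $g^0$ be the projection of $g_*$ onto $\cG$, and let $\hat g$ be any minimizer of $P_n(y-g(x))^2$ over $\cG$. For measurability we make the usual assumption that every element of $\cG$ is the pointwise limit of a sequence from a fixed countable subset.

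\begin{condition}\label{c:Y}
$|Y|\le A_1$ almost surely.
\end{condition}

\begin{condition}\label{c:G}
$\|g\|_\infty\le A_2$ for every $g\in\cG$.
\end{condition}

Put $K=2(A_1+A_2)$ and
\[
\cH=\cG-g^0,\qquad \cH_s=\{h\in\cH:\|h\|\le s\},\qquad \psi(x,y)=-2\,(y-g^0(x)).
\]
On $\mathcal X\times[-A_1,A_1]$, which we take as the sample space, $\psi$ and all $h\in\cH$ are bounded by $K$. Replacing $g^0$ by $g^0+h$ adds $\psi h+h^2$ to the squared loss. Hence $\hat h=\hat g-g^0$ maximizes over $\cH$ the concave function
\[
\ell(h)=-P_n(\psi h)-P_nh^2 .
\]

\subsection{Strong concavity and the centre}

Replacing $P_nh^2$ by $\|h\|^2$ linearizes the problem and leads to
\[
M(s)=\sup_{h\in\cH_s}\{-P_n(\psi h)\},\qquad \Lambda(s)=M(s)-s^2,\qquad
\bar s_0=\arg\max_{s\ge0}\E\Lambda(s).
\]
We need three standard consequences of convexity.

\begin{lemma}\label{l:conv}
\emph{(i)} $P(\psi h)\ge0$ for all $h\in\cH$.

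\emph{(ii)} $M$ is nonnegative and concave.

\emph{(iii)} Let $\phi$ be concave on a convex subset of an inner product space. If $x^*$ maximizes $\phi(x)-\|x\|^2$, then the value at any $x$ is below the maximum by at least $\|x-x^*\|^2$.
\end{lemma}

Under Condition \ref{c:D} below, $M(s)\le KA_\infty s$. Thus $\Lambda$ and $\E\Lambda$ are continuous and strongly concave on $[0,\infty)$, and $\bar s_0$ is well defined.

The centre printed in \cite{Sau17} is
\[
\tilde s_0=\arg\max_{s\ge0}\Big\{\E\sup_{h\in\cH_s}(P_n-P)(\psi h)-s^2\Big\}.
\]
It uses the opposite sign for the process and leaves out the drift $P(\psi h)$. If $\cG$ is symmetric about $g^0$, the drift vanishes by (i) and the sign is immaterial, so that $\tilde s_0=\bar s_0$. The same is true if $g_*\in\cG$ and the noise is symmetric given $X$.

\section{Main result}\label{sec:main}

The next two assumptions are Conditions 5 and 6 of \cite{Sau17}, in the linear form required by the theorem there.

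\begin{condition}\label{c:J}
$\E\sup_{h\in\cH_s}|(P_n-P)h|\le As/\sqrt n$ for all $s\ge0$.
\end{condition}

\begin{condition}\label{c:D}
$\|h\|_\infty\le A_\infty\|h\|$ for all $h\in\cH$.
\end{condition}

As in \cite{Sau17}, let $\AJ=\kappa A$ with $\kappa=\max\{C_{A_1,A_2},4(K\vee1)\}$. The constant $C_{A_1,A_2}$ comes from an upper bound and is left unspecified there. We take it large enough that $\kappa\ge3456$, a value we have not tried to optimize.

\begin{theorem}\label{t:main}
Assume Conditions \ref{c:Y}, \ref{c:G}, \ref{c:J} and \ref{c:D}, with $\AJ A_\infty\le\sqrt n$. There is a constant $c_0$, depending only on $K$, such that for all $t\ge0$,
\begin{equation}\label{e:main}
\PP\left(\Big|\|\hat g-g^0\|-\bar s_0\Big|\ge
\frac{\sqrt{\AJ A_\infty}\,\bar s_0}{n^{1/4}}\vee c_0\sqrt{\frac{t+\ln(1+K\sqrt n)}{n}}\right)\le e^{-t}.
\end{equation}
In particular, if $K$ is fixed, $\bar s_0\asymp A_0/\sqrt n$ with $A_0\gg\sqrt{\ln n}$, and $\AJ A_\infty\ll\sqrt n$, then
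\[
\left|\frac{\|\hat g-g^0\|-\bar s_0}{\bar s_0}\right|
=O_\PP\left(\frac{\sqrt{\AJ A_\infty}}{n^{1/4}}\vee\frac{\sqrt{\ln n}}{A_0}\right)=o_\PP(1).
\]
\end{theorem}

Write $u=t+\ln(1+K\sqrt n)$. The threshold in \eqref{e:main} is that of \cite[Theorem 7]{Sau17} without its additional term $c_0u/n$. The proof given there requires the threshold $\delta$ to satisfy $(\delta+n^{-1/2})^2\gtrsim\tilde s_0\sqrt{u/n}$, through the quantity called $z(u)$. The announced $\delta$ need not do so. For instance, in the corollary below with $d\asymp n^{1/4}$ and $t$ fixed, the left side is of order $(\ln n)/n$ and the right side of order $n^{1/8}\sqrt{\ln n}/n$.

The application to linear aggregation \cite[Corollary 8]{Sau17} follows with its original centre and rate.

\begin{corollary}\label{cor}
Let $\mathcal M$ be a $d$-dimensional space of functions on which $\|g\|_\infty\le c_{\mathcal M}\sqrt d\,\|g\|$. Let $g^0$ be the projection of $g_*$ onto $\mathcal M$ and $\cG=\{g\in\mathcal M:\|g-g^0\|_\infty\le1\}$. Assume Conditions \ref{c:Y} and \ref{c:G}, with $A_1$, $A_2$ and $c_{\mathcal M}$ fixed. If $(\ln n)^2\le d\le\sqrt n/\ln n$ and $\tilde s_0\asymp\sqrt{d/n}$, then
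\[
\left|\frac{\|\hat g-g^0\|-\tilde s_0}{\tilde s_0}\right|
=O_\PP\left(\frac{\sqrt d}{n^{1/4}}\vee\sqrt{\frac{\ln n}{d}}\right)=o_\PP(1).
\]
\end{corollary}

Theorem \ref{t:main} amends the printed statement in three places. Two amendments make explicit what is already used in \cite{Sau17}. The restriction $\AJ A_\infty\le\sqrt n$ is imposed in the course of the proof there, and the absolute value in Condition \ref{c:J} is needed for the symmetrization argument invoked there. Section \ref{sec:ex} shows that the statement fails if either is omitted. The third amendment is the centre, where both the drift and the sign must be corrected.

\begin{proposition}\label{p:ex}
Each of the following occurs for a sequence of problems satisfying the four conditions, with $A_1=A_2=1$, $\AJ A_\infty\ll\sqrt n$ and $\tilde s_0\sim n^{-1/4}$.

\emph{(a)} $\hat g=g^0$ always, and reversing the sign in the definition of $\tilde s_0$ does not change its order.

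\emph{(b)} $g_*\in\cG$, so that there is no drift, and $\|\hat g-g^0\|/\tilde s_0\to1/2$ in probability.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:frame}}

\begin{proof}[Proof of Lemma \ref{l:conv}]
(i) For $0<\alpha\le1$ we have $\alpha h\in\cH$, so $\alpha P(\psi h)+\alpha^2\|h\|^2\ge0$ by optimality of $g^0$. Divide by $\alpha$ and let $\alpha\to0$.

(ii) Use $0\in\cH_s$ and $\alpha\cH_s+(1-\alpha)\cH_{s'}\subset\cH_{\alpha s+(1-\alpha)s'}$.

(iii) Let $m$ be the maximum and $m'$ the value at $x$. Evaluating at $(1-\alpha)x^*+\alpha x$ gives $m\ge(1-\alpha)m+\alpha m'+\alpha(1-\alpha)\|x-x^*\|^2$. Subtract $m$, divide by $\alpha$ and let $\alpha\to0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

Let $\cA$ be a class of functions bounded by $b\le1$ in absolute value. For a finite signed measure $\nu$, put $|\nu|=\sup_{f\in\cA}|\nu f|$. We say that a real function $\Phi$ of $\nu$ has \emph{slopes} $f(\nu)\in\cA$ if
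\[
\Phi(\nu')\ge\Phi(\nu)+(\nu'-\nu)f(\nu)\qquad\text{for all }\nu,\nu'.
\]
Such a $\Phi$ is convex and $1$-Lipschitz for $|\cdot|$. The typical example is a maximum of $\nu f$ minus a penalty, with a maximizer as slope. Slopes are understood to be measurably chosen.

\begin{lemma}\label{l:diff}
Let $\Phi_+$ and $\Phi_-$ have slopes $f_+$ and $f_-$ in $\cA$, and suppose that
\begin{equation}\label{e:close}
P\big(f_+(\nu)-f_-(\nu')\big)^2\le v+2|\nu-\nu'|\qquad\text{for all }\nu,\nu'.
\end{equation}
Let $w\ge\E|P_n-P|$ and $Z=(\Phi_+-\Phi_-)(P_n-P)$. Then, for $|\lambda|\le1/8$,
\[
\ln\E e^{n\lambda(Z-\E Z)}\le n\lambda^2(2v+24bw).
\]
\end{lemma}

We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{t:main}]
Divide $Y$ and $\cG$ by $K$, so that $|\psi|\le1$ and $|h|\le1$ for $h\in\cH$. This divides $\bar s_0$ by $K$ and leaves $A$ and $A_\infty$ unchanged. Let $6\tau$ be the threshold in \eqref{e:main} divided by $K$, and put
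\[
S=\bar s_0+6\tau,\qquad D=1\wedge A_\infty S,\qquad a=\frac{2A+1}{\sqrt n}.
\]
The functions in $\cH_S$ are bounded by $D$. Since $\ln(1+K\sqrt n)\ge\frac14(K\wedge1)\ln(16n)$, we can choose $c_0=c_0(K)$ so that
\begin{equation}\label{e:c0}
\tau\sqrt n\ge168\qquad\text{and}\qquad 4e^{-n\tau^2/500}\le e^{-t}/(4n).
\end{equation}
The proof rests on the two random variables
\[
F=\max_{0\le s\le S}\Lambda(s)-\max_{0\le s\le S}\{\Lambda(s)-2\tau s\},
\qquad Q=\sup_{h\in\cH_S}|(P_n-P)h^2|.
\]

\emph{Step 1: expectations.} Let $\epsilon_i$ be independent random signs. The symmetrization inequalities \cite[Lemmas 2.3.1 and 2.3.6]{vdVW96} state that, for a bounded class of functions $f$,
\[
\frac12\,\E\sup_f\Big|\frac1n\sum_i\epsilon_i\big(f(X_i,Y_i)-Pf\big)\Big|
\le\E\sup_f|(P_n-P)f|\le2\,\E\sup_f\Big|\frac1n\sum_i\epsilon_if(X_i,Y_i)\Big|.
\]
The contraction principle \cite[Theorem 4.12]{LT91} states that $\E\sup_{z\in T}|\sum_i\epsilon_i\varphi_i(z_i)|\le2\,\E\sup_{z\in T}|\sum_i\epsilon_iz_i|$ for bounded $T\subset\mathbb R^n$ and $1$-Lipschitz $\varphi_i$ vanishing at $0$. Condition \ref{c:J} and $|Ph|\le\|h\|$ give $\E\sup_{\cH_s}|n^{-1}\sum_i\epsilon_ih(X_i)|\le as$, and therefore
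\begin{equation}\label{e:exp}
\E\sup_{h\in\cH_s}|(P_n-P)(\psi h)|\le4as,\qquad \E Q\le8DaS.
\end{equation}
By Lemma \ref{l:conv}(i), $\bar s_0^2\le\E M(\bar s_0)\le4a\bar s_0$, so $\bar s_0\le4a$. We claim that
\begin{equation}\label{e:small}
8DaS\le\tau^2\qquad\text{and}\qquad DS\le7\tau .
\end{equation}
Let $\eta=\sqrt{\AJ A_\infty}/n^{1/4}\le1$. Then $\eta\bar s_0\le6\tau$, so $\eta S\le12\tau$. If $A\ge1$, then $a\le3A/\sqrt n$ and $8DaS\le24(\eta S)^2/\kappa\le\tau^2$. If $A<1$, then $a\le\tau/56$ by \eqref{e:c0}, so $S\le7\tau$ and $8aS\le\tau^2$. In both cases $DS\le4Da+6\tau\le\tau^2/(2S)+6\tau\le7\tau$.

\emph{Step 2: $F$ and $Q$ concentrate.} We apply Lemma \ref{l:diff} twice. In doing so we may assume that the suprema over $\cH_S$ have measurable maximizers. Indeed, this is true for the convex hull of $0$ and finitely many elements of $\cH_S$, and the conclusion of the lemma passes to the limit along an increasing sequence of such hulls, by bounded convergence.

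For $F$, take $\cA=\{-\psi h:h\in\cH_S\}$ and
\[
\Phi_+(\nu)=\max_{h\in\cH_S}\{-(P+\nu)(\psi h)-\|h\|^2\},\quad
\Phi_-(\nu)=\max_{h\in\cH_S}\{-(P+\nu)(\psi h)-\|h\|^2-2\tau\|h\|\}.
\]
Then $Z=F$. Let $h$ attain $\Phi_+(\nu)$ and $h'$ attain $\Phi_-(\nu')$. Applying Lemma \ref{l:conv}(iii) to both problems and adding, we get
\[
2\|h-h'\|^2\le2|\nu-\nu'|+2\tau\|h-h'\|\le2|\nu-\nu'|+\tau^2+\|h-h'\|^2 .
\]
As $|\psi|\le1$, this gives \eqref{e:close} with $v=\tau^2$. We can take $b=D$ and $w=4aS$, so $bw\le\tau^2$.

For $Q$, take $\cA=\{\pm h^2:h\in\cH_S\}$, $\Phi_+(\nu)=|\nu|$, and $\Phi_-=0$ with slope $0$. Since $Ph^4\le D^2S^2$, by \eqref{e:exp} and \eqref{e:small} we can take $v=49\tau^2$, $b=1$ and $w=\tau^2$.

In both cases $2v+24bw\le125\tau^2$. By Markov's inequality with $\lambda=\pm1/250$ and \eqref{e:c0}, the event
\[
\Omega=\{|F-\E F|\le\tau^2,\ Q\le2\tau^2\}
\]
satisfies $\PP(\Omega^c)\le4e^{-n\tau^2/500}\le e^{-t}/(4n)$.

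\emph{Step 3: the linearized error.} Let $R$ maximize $\Lambda$ on $[0,S]$. Lemma \ref{l:conv} gives
\begin{equation}\label{e:R}
\Lambda(s)\le\Lambda(R)-(s-R)^2\qquad(0\le s\le S).
\end{equation}
The maximum of $\Lambda(s)-2\tau s$ thus exceeds its value at $R$ by at most $\tau^2$, that is,
\[
2\tau R-\tau^2\le F\le2\tau R.
\]
On $\Omega$, therefore, $R$ lies in the deterministic interval $I=[\E F/(2\tau)-\tau,\ \E F/(2\tau)+\tau]$.

Let $s_1$ be the point of $I$ nearest to $\bar s_0$. On $\Omega$ it lies between $\bar s_0$ and $R$, so it maximizes the concave function $\Lambda$ on the segment from $\bar s_0$ to $s_1$. Hence $\Lambda(s_1)-\Lambda(\bar s_0)\ge(s_1-\bar s_0)^2$ on $\Omega$. Since $0\le M\le1$, both $R$ and $\bar s_0$ lie in $[0,1]$, hence so does $s_1$, and $|\Lambda|\le1$ on that interval. By the definition of $\bar s_0$,
\[
0\ge\E[\Lambda(s_1)-\Lambda(\bar s_0)]\ge(s_1-\bar s_0)^2\,\PP(\Omega)-2\,\PP(\Omega^c).
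\]
So $(s_1-\bar s_0)^2\le1/n\le\tau^2$, and $|R-\bar s_0|\le3\tau$ on $\Omega$.

\emph{Step 4: the true error.} Put $r=\|\hat h\|\wedge S$. For any $h\in\cH_S$, the segment $[h,\hat h]$ contains a point $h'$ of norm $r$, and $\ell(h')\ge\ell(h)$ by concavity. Thus
\[
\Lambda(r)\ge\ell(h')-Q\ge\ell(h)-Q\ge-P_n(\psi h)-\|h\|^2-2Q .
\]
The supremum over $h$ gives $\Lambda(r)\ge\Lambda(R)-2Q$, so $(r-R)^2\le2Q$ by \eqref{e:R}. On $\Omega$ we obtain $|r-\bar s_0|\le5\tau$. In particular $r<S$, so $r=\|\hat h\|$. This proves \eqref{e:main}, and the asymptotic statement follows by taking $t=\ln n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:diff}]
Exchanging $\Phi_+$ and $\Phi_-$ if necessary, we may assume $\lambda\ge0$. Put $p=8\lambda b\le b$. Let $V_i=(\delta_{(X_i,Y_i)}-P)/n$, and let $\E_i$ be the expectation given the first $i$ observations. For $0\le i\le n$, define
\[
U_i=\E_i\Big[\Phi_+\Big(\sum_{j\le i}V_j+(1+p)\sum_{j>i}V_j\Big)
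-\Phi_-\Big(\sum_{j\le i}V_j+(1-p)\sum_{j>i}V_j\Big)\Big].
\]
Then $U_n=Z$, and $U_0\le\E Z+2pw$ by the Lipschitz property. With $p=0$ this would be the Doob martingale of $Z$. The factors $1\pm p$ add a negative drift, which will cancel the nonlinear part of the variance.

Fix $i\ge1$. The measures $\nu_\pm=\sum_{j<i}V_j+(1\pm p)\sum_{j>i}V_j$ and the slopes $f_\pm=f_\pm(\nu_\pm)$ do not involve the $i$th observation. Set
\[
G_\pm=\Phi_\pm(\nu_\pm+V_i)-\Phi_\pm(\nu_\pm),\qquad B_\pm=G_\pm-V_if_\pm,\qquad W=G_+-G_- .
\]
Since $|G_\pm|\le|V_i|\le2b/n$, the definition of slopes gives $0\le B_\pm\le4b/n$. Also $\E_{i-1}G_\pm=\E_{i-1}B_\pm$, because $V_i$ is centred. By convexity,
\begin{align*}
\Phi_+(\nu_++(1+p)V_i)&\ge\Phi_+(\nu_+)+(1+p)G_+,\\
\Phi_-(\nu_-+(1-p)V_i)&\le\Phi_-(\nu_-)+(1-p)G_- .
\end{align*}
The left sides are the terms of $U_{i-1}$, and $\E_i\Phi_\pm(\nu_\pm)=\E_{i-1}\Phi_\pm(\nu_\pm)$. Hence
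\begin{equation}\label{e:drift}
U_i-U_{i-1}\le\E_iW-\E_{i-1}W-p\,\E_{i-1}(B_++B_-).
\end{equation}
Now $|n\lambda W|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Jensen's inequality and the decomposition $W=V_i(f_+-f_-)+B_+-B_-$ give
\begin{align*}
\ln\E_{i-1}e^{n\lambda(\E_iW-\E_{i-1}W)}&\le n^2\lambda^2\,\E_{i-1}W^2\\
&\le2\lambda^2\,\E_{i-1}P(f_+-f_-)^2+8n\lambda^2b\,\E_{i-1}(B_++B_-).
\end{align*}
As $8\lambda b=p$, the last term is cancelled by the drift in \eqref{e:drift}. By \eqref{e:close},
\[
\ln\E_{i-1}e^{n\lambda(U_i-U_{i-1})}\le2\lambda^2\Big(v+4p\,\E\Big|\sum_{j>i}V_j\Big|\Big)\le2\lambda^2(v+4bw),
\]
where $\E|\sum_{j>i}V_j|\le\E|\sum_jV_j|\le w$ by Jensen's inequality. Iterating over $i$ and adding $n\lambda(U_0-\E Z)\le16n\lambda^2bw$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The model is symmetric about $g^0$, so $\tilde s_0=\bar s_0$. The Cauchy--Schwarz inequality in an orthonormal basis of $\mathcal M$ gives Condition \ref{c:J} with $A=\sqrt d$. Apply Theorem \ref{t:main} with $A_\infty=c_{\mathcal M}\sqrt d$ and $A_0=\sqrt d$.
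\end{proof}

\subsection{Counterexamples to the printed statement}\label{sec:ex}

These examples play no part in the proof of Theorem \ref{t:main}.

\begin{proof}[Proof of Proposition \ref{p:ex}]
Let $X$ be uniform on $d=\lceil n^{7/8}\rceil$ points, and let $\zeta$ be an independent Bernoulli variable with mean $q=n^{-1/4}$. Consider the convex cone $\mathcal C=\{h\ge0:\max h\le2\min h\}$ and the model $\cG=\{g\in\mathcal C:g\le1\}$. In both examples $g^0=0$, so we can take $A=\sqrt d$ and $A_\infty=2$. For $s\le1/2$ we have $\cH_s=s\,\mathcal C_1$, where $\mathcal C_1=\{h\in\mathcal C:\|h\|\le1\}$. We claim that
\[
e_\pm=\E\sup_{h\in\mathcal C_1}\{\pm(P_n-P)(\zeta h)\}\quad\text{satisfy}\quad e_+\sim q,\quad e_-\sim q/2 .
\]
On $\mathcal C_1$ we have $Ph/2\le h\le2Ph$ and $Ph\le1$. Hence $e_+\le\E|2P_n\zeta-q|\sim q$ and $e_-\le\E|q-P_n\zeta/2|\sim q/2$. For the lower bounds, the set $N=\{X_i:\zeta_i=1\}$ has expected mass at most $nq/d\to0$. The functions $1+\mathbf 1_N$ and $2-\mathbf 1_N$, divided by their norms, give the values $q(1+o_\PP(1))$ and $\frac q2(1+o_\PP(1))$ in the two suprema. As these suprema are nonnegative, the claim follows.

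(a) Take $Y=-\zeta$. Then $g^0=0$ and $\psi=2\zeta$. For large $n$ we get $\tilde s_0=e_+$, or $e_-$ if the sign is reversed. But $Y\le0$, and every nonzero element of $\cG$ is everywhere positive, so $\hat g=0$.

(b) Take $Y=q-\zeta$. Then $g_*=g^0=0$ and $\psi=2\zeta-2q$. The constant $2q$ changes the expected suprema over $\cH_s$ by at most $2qs\sqrt{d/n}$. Hence $\tilde s_0\sim q$ and $\bar s_0\sim q/2$, and Theorem \ref{t:main} gives $\|\hat g\|/\tilde s_0\to1/2$ in probability.
\end{proof}

\emph{Some restriction on $\AJ A_\infty$ is needed.} Let $X$ be uniform on $2n$ points, let $Y=0$, and let $\cG$ consist of all functions bounded by $1$. The four conditions hold with $A=A_\infty=\sqrt{2n}$, and both centres are $0$. Yet the indicator of the unobserved points is a least-squares estimator of norm at least $1/\sqrt2$.

\emph{The absolute value in Condition \ref{c:J} is needed.} Let $X$ be uniform on $n^3$ points, and let $Y$ be an independent random sign. Let $\cG$ consist of the functions $\alpha(2-\varphi)$, where $\alpha\in[0,1]$ is a constant, $0\le\varphi\le1$ and $P\varphi\le n^{-1/2}$. Then $g^0=0$, $A_\infty=2$, and the one-sided condition holds with $A=1$. With probability tending to one the $X_i$ are distinct, so $\varphi$ can be chosen freely on the sample, while $\|\alpha(2-\varphi)\|=2\alpha+o(1)$. It follows that $\E M(s)\to s/2$ for $s\le2$, so both centres tend to $1/4$. However, the smallest empirical risk for a given $\alpha$ tends uniformly to $\frac12(1-2\alpha)_+^2+\frac12(1+\alpha)^2$. This is minimal at $\alpha=1/5$, so $\|\hat g\|\to2/5$ in probability.

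\end{document}
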